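# A Short Proof of the Convergence of RAMLA for Statistical Image Reconstruction in Emission Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Helou Neto and De Pierro [6] proved that RAMLA (Row Action Maximum Likelihood Algorithm) [2] converges to the maximizer of a strictly concave Poisson log-likelihood. Their theorem requires a positive starting image and relaxation parameters that are small enough to preserve positivity, are square summable but not summable, and have bounded consecutive ratios. We give a short, self-contained proof. It rests on one inequality for the Kullback-Leibler distance to a maximizer and needs no bound or Lipschitz constant for the gradient. The proof uses neither the ratio condition nor strict concavity: under the remaining hypotheses, the iterates converge to a maximizer even when there are several.

## 1. Introduction

### 1.1. Block-iterative algorithms

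Photon counts in emission tomography are modelled as independent Poisson variables whose means depend linearly on the unknown image. The maximum likelihood image can be computed by the EM (Expectation-Maximization) algorithm [14], which reads all the data before each update. Block-iterative methods such as OS-EM [10] gain speed by updating after each subset of the data, but with inconsistent data they generally fail to converge. RAMLA, due to Browne and De Pierro [2], restores convergence through diminishing relaxation parameters.

### 1.2. Earlier convergence proofs

The analysis in [2] assumes that the likelihood values converge. Ahn and Fessler [1] derived that property from square summable parameters and Lipschitz regularity of the gradients. The Poisson log-likelihood lacks such regularity near the boundary of its domain, and Helou Neto and De Pierro [6] closed the gap by showing that the iterates stay away from the singularities. The complete proof of their Theorem 1 has four stages:

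1. The projections with nonzero counts are bounded away from zero, using a bound on the ratios of consecutive parameters.
2. Regularity of the gradients and boundedness of the iterates are deduced.
3. Lemma 3 of [1] gives convergence of the likelihood values and a cluster point at which the scaled gradient vanishes.
4. Proposition 3 of [2] uses strict concavity to show that this point is optimal.

The last stage is needed because the scaled gradient also vanishes at nonoptimal boundary points.

The same authors extended the result in [7] to other scalings and to parameters that vary within an iteration. The hypotheses of that paper, as listed in [8, Section III-C], still include strict concavity and the ratio bound. The string-averaging analysis in [8] follows the same route. Helou, Zibetti and Miqueles [9] discuss the obstacle to removing strict concavity, and avoid it by changing the algorithm.

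### 1.3. The present approach

We replace the four stages by one inequality (Proposition 2). It says that a complete iteration with a small parameter reduces the Kullback-Leibler distance to every maximizer in proportion to the likelihood gap, up to an explicit error of second order in the parameter.

Several ingredients are borrowed. The Kullback-Leibler distance is the classical tool for proving convergence of EM [4], [11], [14], and Eggermont [5] applied it to other multiplicative methods. Our use of Jensen's inequality with weights taken from the optimality conditions, and our final subsequence argument, are closest to Zhao's treatment of EM [15, Lemma 3 and Corollary 2]. Concavity of the logarithm was applied to relaxed multiplicative updates by Byrne [3] for consistent data, and by Orseau, Lattimore and Legg [13], whose regret bounds for a related online method do not depend on the size of the gradient. Estimating a whole cycle up to a squared stepsize is the pattern of Nedić and Bertsekas [12].

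The step that makes these tools apply to RAMLA with inconsistent data is Proposition 1. During one iteration a pixel may grow by a very large factor, but it can shrink only slightly. Each subiterate is therefore bounded below in terms of the *first* image of the cycle and above in terms of the *last*. Using the first bound in numerators and the second in denominators, we never need to know how small a denominator is.

### 1.4. Organization of the paper

Sections 2 and 3 describe the problem and the algorithm. Section 4 proves the convergence theorem, without using any result from the references. Section 5 gives two by-products, and Section 6 compares the argument with the earlier one.

## 2. The optimization problem

Let $\mathbf b\in\mathbb R^m_+$ be the data and $A=(a_{ij})\in\mathbb R_+^{m\times n}$ the system matrix. We assume that $A$ has no null row or column, as is needed for the algorithm to be defined. The problem is

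$$\max_{\mathbf x\ge\mathbf 0}\ L(\mathbf x):=\sum_{i=1}^m\{b_i\log(A\mathbf x)_i-(A\mathbf x)_i\},\tag{1}$$

with the conventions $\log 0=-\infty$ and $0\log0=0$. Inequalities between vectors are componentwise.

Put $s_j:=\sum_i a_{ij}$. Replacing $x_j$ by $s_jx_j$ and $a_{ij}$ by $a_{ij}/s_j$ leaves $A\mathbf x$ unchanged, so we assume from now on that $s_j=1$ for all $j$. With

$$I:=\{i: b_i>0\},\qquad B:=\sum_i b_i,\qquad |\mathbf x|:=\sum_jx_j,$$

we then have

$$L(\mathbf x)=\sum_{i\in I}b_i\log(A\mathbf x)_i-|\mathbf x|.\tag{2}$$

The function $L:\mathbb R^n_+\to[-\infty,\infty)$ is continuous and is finite at positive images. Also, $L(\mathbf x)\le B\log|\mathbf x|-|\mathbf x|\to-\infty$ as $|\mathbf x|\to\infty$, so its superlevel sets are compact. Hence it has a finite maximum $L^*$, and every sequence along which $L\to L^*$ has a subsequence converging to a maximizer.

At a maximizer $\mathbf z$ we have $(A\mathbf z)_i>0$ for $i\in I$, and $\partial L/\partial x_j$ vanishes whenever $z_j>0$. That is,

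$$\sum_{i\in I}\frac{a_{ij}b_i}{(A\mathbf z)_i}=1\qquad\text{if }z_j>0.\tag{3}$$

Multiplying by $z_j$ and summing over $j$ gives $|\mathbf z|=B$.

For $\mathbf z\ge\mathbf 0$ and $\mathbf x>\mathbf 0$, the Kullback-Leibler distance is

$$KL(\mathbf z,\mathbf x):=\sum_{j=1}^n\Big\{z_j\log\frac{z_j}{x_j}+x_j-z_j\Big\}.\tag{4}$$

The $j^{th}$ term equals $x_j$ if $z_j=0$. Otherwise it is a continuous function of $x_j$ that decreases strictly to the value $0$ at $x_j=z_j$ and increases strictly afterwards. Thus $KL\ge0$ and, for fixed $\mathbf z$, we have $KL(\mathbf z,\mathbf x)\to0$ if and only if $\mathbf x\to\mathbf z$.

## 3. The algorithm

Given subsets $\mathcal N_1,\dots,\mathcal N_N$ that partition $\{1,\dots,m\}$ and relaxation parameters $\lambda_k>0$, RAMLA sets $\mathbf x^{(k,0)}=\mathbf x^{(k)}$, computes

$$x_j^{(k,l)}=x_j^{(k,l-1)}\Bigg(1+N\lambda_k\sum_{i\in\mathcal N_l}\frac{a_{ij}}{s_j}\bigg(\frac{b_i}{(A\mathbf x^{(k,l-1)})_i}-1\bigg)\Bigg)\tag{5}$$

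for $l=1,\dots,N$, and sets $\mathbf x^{(k+1)}=\mathbf x^{(k,N)}$. The rescaling of Section 2 does not change the factor in large parentheses, so taking $s_j=1$ loses no generality here either.

We separate what a subiteration removes from a pixel from what it adds:

$$x_j^{(k,l)}=(1-\tau_kc_{lj})\,x_j^{(k,l-1)}+\tau_k\,g_j^{(k,l)},\tag{6}$$

where

$$\tau_k:=N\lambda_k,\qquad c_{lj}:=\sum_{i\in\mathcal N_l}a_{ij},\qquad g_j^{(k,l)}:=\sum_{i\in\mathcal N_l}b_i\,\frac{a_{ij}\,x_j^{(k,l-1)}}{(A\mathbf x^{(k,l-1)})_i}.$$

Since each $i$ lies in exactly one subset,

$$\sum_{l=1}^Nc_{lj}=1,\qquad\sum_{l=1}^N\sum_{j=1}^ng_j^{(k,l)}=B.\tag{7}$$

## 4. Theoretical results

Theorem 1 of [6] asserts convergence to the maximizer under six hypotheses:

- **(i)** $L$ is strictly concave;
- **(ii)** $\sum_k\lambda_k=\infty$ and $\sum_k\lambda_k^2<\infty$;
- **(iii)** $\mathbf x^{(0)}>\mathbf 0$;
- **(iv)** the subsets $\mathcal N_l$ partition $\{1,\dots,m\}$;
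- **(v)** $0<\lambda_k\le\lambda$, where $N\lambda\sum_{i\in\mathcal N_l}a_{ij}<s_j$ for all $j,l$;
- **(vi)** the ratios $\lambda_k/\lambda_{k+1}$ are bounded.

We assume only **(ii)**–**(v)**, and the two propositions do not use **(ii)**. By **(v)** we have $\tau_kc_{lj}<1$, so **(iii)** and (6) show inductively that all subiterates are well defined and positive. This is our only use of the bound $\lambda$.

The first proposition bounds the total intensity after one iteration from above, and each pixel from below.

**Proposition 1** *Let $\mathbf x=\mathbf x^{(k)}$, $\mathbf y=\mathbf x^{(k+1)}$ and $\tau=\tau_k$. If $\tau\le1/2$, then*

$$|\mathbf y|-|\mathbf x|\le\tau\,(B-|\mathbf y|)+B\tau^2\tag{8}$$

*and, for every $j$,*

$$\frac{y_j}{x_j}\ge(1-\tau)+\tau(1-\tau)^3\sum_{i\in I}\frac{a_{ij}b_i}{(A\mathbf y)_i}.\tag{9}$$

PROOF: For fixed $j$, the $N$ factors $1-\tau c_{lj}$ lie in $(0,1]$, and $\sum_l\tau c_{lj}=\tau$. The product of any selection of these factors is at least $1-\tau$, because $(1-\alpha)(1-\beta)\ge1-\alpha-\beta$ for $\alpha,\beta\ge0$. The product of all of them is at most $\mathrm e^{-\tau}\le1/(1+\tau)$.

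Dropping the nonnegative last term of (6) and iterating therefore gives

$$\mathbf x^{(k,l)}\ge(1-\tau)\,\mathbf x,\qquad\mathbf y\ge(1-\tau)\,\mathbf x^{(k,l)},\qquad l=0,\dots,N.\tag{10}$$

Keeping that term gives

$$y_j=x_j\prod_{l=1}^N(1-\tau c_{lj})+\tau\sum_{l=1}^Ng_j^{(k,l)}\prod_{r=l+1}^N(1-\tau c_{rj}).$$

So, with $g_j:=\sum_lg_j^{(k,l)}$,

$$(1-\tau)(x_j+\tau g_j)\le y_j\le\frac{x_j}{1+\tau}+\tau g_j.\tag{11}$$

Sum the upper bound over $j$. By (7), $(1+\tau)|\mathbf y|\le|\mathbf x|+\tau(1+\tau)B$, which is (8).

In the definition of $g_j^{(k,l)}$, apply the first inequality of (10) to the numerator and the second to the denominator. Summing over $l$, we obtain

$$g_j\ge(1-\tau)^2\,x_j\sum_{i\in I}\frac{a_{ij}b_i}{(A\mathbf y)_i}.$$

The lower bound in (11) now gives (9). □

These two estimates control the linear and the logarithmic parts of (4), respectively.

**Proposition 2** *If $\mathbf z$ is a maximizer of (1) and $\tau_k\le1/2$, then*

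$$KL(\mathbf z,\mathbf x^{(k+1)})+\tau_k\big(L^*-L(\mathbf x^{(k+1)})\big)\le KL(\mathbf z,\mathbf x^{(k)})+7B\tau_k^2.\tag{12}$$

PROOF: Keep the notation of Proposition 1, and let $w_{ij}:=a_{ij}b_i/(A\mathbf z)_i$ for $i\in I$. Then (9) reads

$$\frac{y_j}{x_j}\ge(1-\tau)\cdot1+\sum_{i\in I}\tau w_{ij}\cdot\frac{(1-\tau)^3(A\mathbf z)_i}{(A\mathbf y)_i}.$$

If $z_j>0$, the weights $1-\tau$ and $\tau w_{ij}$ $(i\in I)$ sum to one by (3). Concavity of the logarithm then gives

$$\log\frac{y_j}{x_j}\ge\tau\sum_{i\in I}w_{ij}\log\frac{(1-\tau)^3(A\mathbf z)_i}{(A\mathbf y)_i}.$$

Multiply by $z_j$ and sum over $j$. Since $\sum_jz_jw_{ij}=b_i$ and $\log(1-\tau)\ge-2\tau$,

$$\sum_jz_j\log\frac{y_j}{x_j}\ge\tau\sum_{i\in I}b_i\log\frac{(A\mathbf z)_i}{(A\mathbf y)_i}-6B\tau^2.\tag{13}$$

Subtracting (13) from (8), we find

$$\begin{aligned}KL(\mathbf z,\mathbf y)-KL(\mathbf z,\mathbf x)&=|\mathbf y|-|\mathbf x|-\sum_jz_j\log\frac{y_j}{x_j}\\&\le\tau\Big(B-|\mathbf y|+\sum_{i\in I}b_i\log\frac{(A\mathbf y)_i}{(A\mathbf z)_i}\Big)+7B\tau^2.\end{aligned}$$

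By (2) and $|\mathbf z|=B$, the expression in parentheses is $L(\mathbf y)-L^*$. □

**Theorem 1** *Under conditions **(ii)**–**(v)**, the RAMLA iterates $\mathbf x^{(k)}$ converge to a maximizer of $L$ over $\mathbb R^n_+$. In particular, under **(i)**–**(vi)** they converge to the unique maximizer.*

PROOF: By **(ii)** there is $k_0$ such that $\tau_k\le1/2$ for $k\ge k_0$. For any maximizer $\mathbf z$ and any $q>p\ge k_0$, summing (12) gives

$$KL(\mathbf z,\mathbf x^{(q)})+\sum_{k=p}^{q-1}\tau_k\big(L^*-L(\mathbf x^{(k+1)})\big)\le KL(\mathbf z,\mathbf x^{(p)})+7B\sum_{k=p}^\infty\tau_k^2.\tag{14}$$

Hence the nonnegative series $\sum_k\tau_k\big(L^*-L(\mathbf x^{(k+1)})\big)$ converges. Since $\sum_k\tau_k=\infty$, we have $L\to L^*$ along a subsequence of the iterates. By Section 2, a further subsequence $\mathbf x^{(p_r)}$ converges to a maximizer $\mathbf x^*$.

Now take $\mathbf z=\mathbf x^*$ and $p=p_r$ in (14):

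$$\limsup_{q\to\infty}KL(\mathbf x^*,\mathbf x^{(q)})\le KL(\mathbf x^*,\mathbf x^{(p_r)})+7B\sum_{k=p_r}^\infty\tau_k^2.$$

The right side tends to zero as $r\to\infty$. Thus $KL(\mathbf x^*,\mathbf x^{(q)})\to0$, that is, $\mathbf x^{(q)}\to\mathbf x^*$. □

## 5. Further consequences

Nothing in this section is needed for Theorem 1.

### 5.1. Relaxation parameters

When the maximizer is unique, as it is under **(i)**, square summability can be dropped as well.

**Corollary 1** *Suppose that **(iii)**–**(v)** hold, that $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, and that (1) has a unique maximizer $\mathbf z$. Then $\mathbf x^{(k)}\to\mathbf z$.*

PROOF: Let $d_k:=KL(\mathbf z,\mathbf x^{(k)})$ and fix $\epsilon>0$. There is $\delta>0$ such that every $\mathbf x>\mathbf 0$ with $L^*-L(\mathbf x)<\delta$ satisfies $KL(\mathbf z,\mathbf x)<\epsilon$. Otherwise some sequence along which $L\to L^*$ would have no subsequence converging to $\mathbf z$.

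From some index on, $\tau_k\le1/2$ and $7B\tau_k\le\delta/2$. For these $k$, Proposition 2 shows that

$$d_{k+1}<\epsilon\qquad\text{or}\qquad d_{k+1}\le d_k-\delta\tau_k/2.$$

The second alternative cannot hold for all of them, because $d_k\ge0$ and $\sum_k\tau_k=\infty$. Once the first has occurred, both alternatives keep the sequence below $\epsilon$. Hence $d_k\to0$. □

### 5.2. Other scalings

Theorem 1 remains true if the factor $N/s_j$ in (5) is replaced by $1/\pi_j$, for fixed $\pi_j>0$, and the bound in **(v)** by $\lambda\sum_{i\in\mathcal N_l}a_{ij}<\pi_j$.

To see this, put $v_j:=\pi_j/s_j$ before rescaling. After rescaling, pixel $j$ obeys (6) with $\theta_j:=\lambda_k/v_j$ in place of $\tau_k$. Suppose that $\tau:=\max_j\theta_j\le1/2$. Then (10) holds as written and (11) holds with $\theta_j$ in place of $\tau$. Consequently,

$$\sum_jv_j(y_j-x_j)\le\lambda_k(B-|\mathbf y|)+B\lambda_k\tau,\qquad\frac{y_j}{x_j}\ge(1-\theta_j)+\theta_j(1-\tau)^3\sum_{i\in I}\frac{a_{ij}b_i}{(A\mathbf y)_i}.$$

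Let $KL_v$ be (4) with its $j^{th}$ term multiplied by $v_j$. Multiplying by $v_jz_j$ instead of $z_j$ in the proof of Proposition 2 gives

$$KL_v(\mathbf z,\mathbf y)+\lambda_k\big(L^*-L(\mathbf y)\big)\le KL_v(\mathbf z,\mathbf x)+\frac{7B\lambda_k^2}{\min_jv_j},$$

and the proof of Theorem 1 applies to this inequality. We do not treat the parameters varying within an iteration that are allowed in [7].

## 6. Conclusion

The convergence theorem of [6] follows from elementary bounds on a product, one application of Jensen's inequality and a telescoping sum. None of the four stages listed in Section 1.2 is required. The comparison (10) does not involve the size of the projections, so their uniform lower bound disappears, together with hypothesis **(vi)** and the regularity of the gradients. The iterates need not be shown to be bounded beforehand, since a superlevel set of $L$ supplies the cluster point. Finally, (12) measures progress by the likelihood gap rather than by the scaled gradient. The cluster point is therefore optimal at once, which removes the two results quoted from [1] and [2] and hypothesis **(i)**.
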